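# REGULAR SETS OF INFINITE CODIMENSION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set is called regular if it forms a regular (transversal) system with itself. It is proved that every infinite dimensional real Banach space contains a closed set $\Omega$, not necessarily convex, which is regular at each of its points, although $\Omega+F$ has empty interior for every finite dimensional subspace $F$. The regularity constant does not depend on the space. In an infinite dimensional reflexive space $\Omega$ can also be made transversal to a closed subspace of infinite codimension. For two subspaces this is impossible in general, by a theorem of Gowers and Maurey. The proofs rest on a partition theorem and on a dual description, up to an arbitrarily small angle, of sets of infinite codimension in separable reflexive spaces.

*2020 Mathematics Subject Classification.* 49J52, 49J53; Secondary: 46B20, 05D10.

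*Key words and phrases.* Regularity, transversality, extremality, metric inequality, normal cone, codimension, hereditarily indecomposable space.

## 1. Introduction

In the scheme of Dubovitskii and Milyutin [7] the sets to be separated are large: all of them but one have interior points. Modern calculus rules replace this requirement by compactness conditions on all sets but one [18]. For a closed convex set the standard condition of this kind means having nonempty interior relative to a closed affine subspace of finite codimension [3].

The *regularity* of a set system studied by Kruger [13], now usually called transversality (see [4, 14]), makes no explicit demand on the size of the sets. It asks only that their intersection be stable under translations. The question considered here is whether this stability nevertheless forces the sets to be large.

The question is sharpest for a single set. In [13, Section 7] a set $\Omega$ is called regular if the system $\{\Omega,\Omega\}$ is, and Proposition 29 there identifies regular convex sets with solid ones. That assertion holds in finite dimensions but needs a restriction on the space: the positive cone of $\ell_2$ is regular and has no interior points. Maluta and Yost [16] found sets of constant width with empty interior in renormings of spaces with an unconditional basis. Matoušková and Stegall [17] found, in every separable nonreflexive space, a closed convex set with empty interior containing a translate of each compact set. These sets are regular, and they are the closest predecessors of our result.

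These constructions do not cover reflexive spaces without unconditional structure, and for subspaces there is a real obstruction in that case. Two closed subspaces form a regular system exactly when their sum is the whole space, and their annihilators then form a topological direct sum. Hence, in the dual of the reflexive hereditarily indecomposable space of Gowers and Maurey [10], one of the two subspaces must have finite codimension.

We show that no such obstruction exists for closed sets. Say that $\Omega$ has *infinite codimension* if $\operatorname{int}(\Omega+F)=\emptyset$ for every finite dimensional subspace $F$. For every infinite dimensional real Banach space $X$ and every $n\ge2$ we construct a nonempty closed set $\Omega$ of infinite codimension such that

$$d\Big(x,\bigcap_{i=1}^n(\Omega-a_i)\Big)\le 24n^2\max_{1\le i\le n}d(x+a_i,\Omega)\qquad\text{for all }x,a_1,\dots,a_n\in X. \tag{1}$$

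The set may depend on $n$ and need not be convex. The constant is the same for all spaces. Positive cones of unconditional sequences give no such uniform estimate directly even for renormings of $\ell_2$, since for each $C$ some renorming has no $C$-unconditional basic sequence [10, 21].

Section 2 collects the definitions. Section 3 shows that the Fréchet normals of a set of infinite codimension in an Asplund space form a *branching* cone. Section 4 proves an approximate converse in separable reflexive spaces. Section 5 constructs, in reflexive spaces with a basis, a branching cone on which the generalized Euler equation fails uniformly. The main result, Theorem 3, is proved in Section 6. Section 7 compares closed sets with subspaces in reflexive spaces.

All spaces are real. $B_\rho(x)$ is a closed ball and $B_\rho=B_\rho(0)$. A polytope is the convex hull of a nonempty finite set. Cones contain $0$ and need not be convex. $N(x|\Omega)$ is the Fréchet normal cone, and $N(\Omega)=\bigcup_{x\in\Omega}N(x|\Omega)$. For a cone $\Lambda\subset X^*$ put
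$$\Lambda_\varepsilon=\bigcup_{p\in\Lambda}B_{\varepsilon\|p\|}(p).$$
Standard facts about bases can be found in [15].

## 2. Regularity and Codimension

Let $\Omega_1,\dots,\Omega_n$ be closed sets in a Banach space $X$ with a common point $x^\circ$. The system is *extremal* at $x^\circ$ if for each $\rho>0$ there are arbitrarily small $a_i$ with $\bigcap_i(\Omega_i-a_i)\cap B_\rho(x^\circ)=\emptyset$. By [13, Theorem 1 and Proposition 22], it is *regular* at $x^\circ$ if and only if, for some $\beta$,

$$d\Big(x,\bigcap_{i=1}^n(\Omega_i-a_i)\Big)\le\beta\max_{1\le i\le n}d(x+a_i,\Omega_i) \tag{2}$$

for all $x$ near $x^\circ$ and all small $a_i$. The constant $\hat\theta[\Omega_1,\dots,\Omega_n](x^\circ)$ of [13] is the reciprocal of the infimum of such $\beta$.

**Definition 1.** A closed set $\Omega\subset X$ has *infinite codimension* if $\operatorname{int}(\Omega+F)=\emptyset$ for every finite dimensional subspace $F$.

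For subspaces this is the usual notion. In general it is an extremality property.

**Proposition 1.** *For a closed set $\Omega$ the following are equivalent:*

(i) *$\Omega$ has infinite codimension.*

(ii) *$\Omega+Q$ is nowhere dense for every polytope $Q$.*

(iii) *$\{\Omega,\omega+F\}$ is extremal at $\omega$ for every $\omega\in\Omega$ and every finite dimensional subspace $F$.*

*Proof.* The sets $\Omega+Q$ are closed, and $\Omega+F$ is a countable union of such sets. So (i) and (ii) are equivalent by Baire's theorem. Under (i) there are arbitrarily small $a$ with $\omega+a\notin\Omega+F$, which gives (iii).

If (i) fails, Baire's theorem gives $R$ such that the closed set $(\Omega\cap B_R)+F$ has an interior point. It then has an interior point $\omega\in\Omega$. For all small $a_1,a_2$ we have $\omega+a_1-a_2\in\omega'+F$ with some $\omega'\in\Omega\cap B_R$. The point $\omega'-a_1$ lies in $(\Omega-a_1)\cap(\omega+F-a_2)$ and in a fixed ball, so (iii) fails. □

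We use the Ekeland principle [8] and the following case of Fabian's sum rule [9]. Let $X$ be Asplund, and let a continuous convex function $\varphi$ have a local minimum on a closed set $\Omega$ at $x$. Then there are $x'\in\Omega$ and $x''$ arbitrarily close to $x$ such that $N(x'|\Omega)+\partial\varphi(x'')$ contains an arbitrarily small element.

The next statement is the global form of a well known criterion (see [12, 13]).

**Proposition 2.** *Let $\Omega_1,\dots,\Omega_n$ be nonempty closed sets in an Asplund space. If*
$$\sum_i\|x_i^*\|\le\beta\Big\|\sum_ix_i^*\Big\|\qquad\text{for all }x_i^*\in N(\Omega_i),$$
*then (2) holds for all $x,a_1,\dots,a_n$.*

*Proof.* Let $D>\max_id(x+a_i,\Omega_i)$, $0<\alpha<1/\beta$ and $\theta>0$. Consider $\varphi(\omega,y)=\max_i\|\omega_i-a_i-y\|$ on $\prod_i\Omega_i\times X$. The Ekeland principle gives a point $(\omega,y)$ with $\alpha\|y-x\|\le D$ which minimizes $\varphi+\alpha\|\cdot-y\|+\theta\sum_i\|\cdot-\omega_i\|$.

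Suppose $\varphi(\omega,y)>0$. Near this point the subgradients of $\varphi$ have the form $(y_1^*,\dots,y_n^*,-\sum y_i^*)$ with $\sum\|y_i^*\|=1$. The sum rule provides such a subgradient and $x_i^*\in N(\Omega_i)$ with $\|x_i^*+y_i^*\|\le2\theta$ and $\|\sum y_i^*\|\le\alpha+\theta$. Hence $1-2n\theta\le\beta(\alpha+(2n+1)\theta)$, which is false for small $\theta$.

So $y\in\bigcap_i(\Omega_i-a_i)$, and the left-hand side of (2) is at most $D/\alpha$. □

## 3. Branching Cones

**Definition 2.** A cone $\Lambda\subset X^*$ is *branching* if for every $p\in\Lambda$, every finite dimensional subspace $F\subset X$ and all $r,\eta>0$ there is $q\in F^\perp$ with
$$\|q\|=r,\qquad d(p+q,\Lambda)<\eta.$$

An infinite dimensional subspace of $X^*$ is branching. In a general branching cone the direction of $q$ may depend on both $p$ and $r$. This freedom is used in Section 5.

**Proposition 3.** *If $\Omega$ is a nonempty closed set of infinite codimension in an Asplund space, then $N(\Omega)$ is branching.*

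*Proof.* Let $p\in N(x^\circ|\Omega)$, let $F,r,\eta$ be given, and put $\theta=\eta/5$. Choose $t>0$ such that $\langle p,x-x^\circ\rangle\le\theta\|x-x^\circ\|$ on $\Omega\cap B_t(x^\circ)$. Choose $z\notin\Omega+F$ with $r\|z-x^\circ\|<\theta t$. The function
$$\varphi(x)=-\langle p,x-x^\circ\rangle+r\,d(x,z+F)+2\theta\|x-x^\circ\|$$
satisfies $\varphi(x^\circ)<\theta t$, and $\varphi(x)\ge\theta\|x-x^\circ\|$ on $\Omega\cap B_t(x^\circ)$.

The Ekeland principle gives $x_1$ with $\varphi(x_1)\le\varphi(x^\circ)$ which minimizes $\varphi+\theta\|\cdot-x_1\|$ on this set. Then $\|x_1-x^\circ\|<t$. Since $x_1\notin z+F$, the subgradients of $d(\cdot,z+F)$ near $x_1$ are unit elements of $F^\perp$. By the sum rule, one such element $y^*$ and some $x^*\in N(\Omega)$ satisfy $\|x^*-p+ry^*\|\le4\theta$. Take $q=-ry^*$. □

Given $p\in\Lambda$, a subspace $F$ and $\tau,R>0$, a *chain for $p$* is a finite sequence $0=q_0,q_1,\dots,q_m$ in $F^\perp$ such that
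$$\|q_j-q_{j-1}\|\le\tau,\qquad d(p+q_j,\Lambda)\le\tau,\qquad R\le\|q_m\|\le R+\tau.$$
We call $q_m$ its endpoint.

**Proposition 4.** *Let $X$ be reflexive, $\Lambda$ branching, $p\in\Lambda$, $\dim F<\infty$ and $\tau,R>0$. There are finitely many chains for $p$ such that a convex combination of their endpoints has norm at most $\tau R$.*

*Proof.* Put $p_0=p$ and $F_1=F$. Choose successively $y_j\in F_j^\perp$ and $p_j\in\Lambda$ with $\|y_j\|=\tau$ and $\|p_{j-1}+y_j-p_j\|<2^{-j}\tau$. Here $F_{j+1}\supset F_j$ is finite dimensional and norms $\operatorname{span}\{y_1,\dots,y_j\}$ up to the factor $2$.

The sequence $(y_j)$ is basic, hence boundedly complete by reflexivity. Its partial sums $q_j$ are therefore unbounded. Stopping when the norm first reaches $R$ gives a chain.

The same can be done with any larger finite dimensional subspace in place of $F$. So $0$ lies in the weak closure of the set of endpoints, and hence in its closed convex hull. □

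## 4. Sets with Prescribed Normals

In this section $X$ is an infinite dimensional separable reflexive space and $\Lambda\subset X^*$ is a branching cone. We start from a halfspace and remove thin tunnels around translates of polytopes, keeping the normals close to $\Lambda$.

**Definition 3.** Let $0\le\varepsilon\le1/8$. A function $f:X\to\mathbb R$ is *$\varepsilon$-admissible on a set $V$* if there are $r>0$ and a finite set $P\subset\{p\in\Lambda:\|p\|\ge1\}$ such that for each $x\in V$ some $p\in P$ satisfies

$$f(x+h)\le f(x)+\langle p,h\rangle+\varepsilon\|p\|\,\|h\|\qquad\text{for all }h\in B_r. \tag{3}$$

It is *$\varepsilon$-admissible* if, for some $\sigma>0$, it is so on every ball of radius $\sigma$. The data $P,r$ may depend on the ball.

If $V$ is convex, (3) shows that $f$ is Lipschitz on $V$ with constant $2\max_{p\in P}\|p\|$. By compactness, an $\varepsilon$-admissible function is $\varepsilon$-admissible on $Q+B_{\sigma/2}$ for every polytope $Q$.

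The next proof changes a gradient slowly along a chain, on a decreasing sequence of scales. A similar device is used to construct bump functions with a prescribed range of gradients [1].

**Proposition 5 (One tunnel).** *Let $Q$ be a polytope and let $f$ be $\varepsilon$-admissible on $V=Q+B_s$. Let $\varepsilon<\varepsilon'\le1/8$ and $0<\rho\le s/4$. There is $\delta\in(0,\rho)$ such that for every $z\in B_{s/2}$, writing $d=d(\cdot,Q+z)$, one can find $f':X\to\mathbb R$ with these properties:*

(i) *$f'=f$ where $d\ge\rho/2$, and $f'\ge f-s$ everywhere.*

(ii) *$f'\ge2$ where $d\le\delta$.*

(iii) *$f'$ is $\varepsilon'$-admissible on the tube $T=\{d\le\rho\}$.*

*Proof.* 1) *Parameters.* Take $P,r$ from Definition 3, with $r\le\rho$. Put
$$\tau=(\varepsilon'-\varepsilon)/20,\qquad\ell=2\max_{p\in P}\|p\|,\qquad R=\ell/\tau.$$
Let $F\supset Q$ be a finite dimensional subspace on which every $p\in P$ attains its norm. Then

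$$\|p+q\|\ge\|p\|\ge1\qquad(p\in P,\ q\in F^\perp). \tag{4}$$

For each $p\in P$ fix chains as in Proposition 4. Let $M$ bound the norms of all their terms, and let $\bar m$ bound their lengths. Choose $0<t_0\le\rho/2$ with $Mt_0\le\min(s,\tau r/5)$, and put
$$t_1=t_0e^{-\bar m},\qquad\delta=\frac{\tau Rt_1}{4(M+2\tau R)}.$$
None of these choices depends on $z$.

2) *Functions following the chains.* For a chain $c=(q_0,\dots,q_m)$ define $\gamma_c:[0,\infty)\to F^\perp$ by $\gamma_c(t_0e^{-j})=q_j$. Let it be affine in $\log t$ between these points, zero for $t\ge t_0$, and equal to $q_m$ for $t\le t_0e^{-m}$. Then $t\|\gamma_c'(t)\|\le\tau$ wherever the derivative exists. Put
$$\psi_c(x)=\langle\gamma_c(d(x)),x-z\rangle.$$
For $q\in F^\perp$ we have $|\langle q,x-z\rangle|\le\|q\|d(x)$. Hence $|\psi_c|\le M\min(d,t_0)$, and $\psi_c=0$ where $d\ge t_0$. Moreover,

$$\psi_c(x+h)\le\psi_c(x)+\langle\gamma_c(d(x)),h\rangle+2\tau\|h\|\qquad(\|h\|\le t_1/2). \tag{5}$$

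Indeed, with $t=d(x)$ and $t'=d(x+h)$, the remainder is at most $\|\gamma_c(t')-\gamma_c(t)\|\,t'$. It vanishes if $t,t'\le t_1$. Otherwise $t'\le2\min(t,t')$, while $\|\gamma_c(t')-\gamma_c(t)\|\le\tau\|h\|/\min(t,t')$.

3) *Gluing.* For $x\in V$ define
$$g(x)=\inf\big\{f(a)+\langle p,x-a\rangle+(\varepsilon+\tau)\|p\|\,\|x-a\|+\psi_c(x)\big\}.$$
The infimum is over all $a\in B_r(x)$, all $p\in P$ satisfying (3) at $a$, and all the chosen chains $c$ for $p$.

Each expression is at least $f(x)+\tau\|x-a\|+\psi_c(x)$, and the choice $a=x$ is available. Consequently

$$|g-f|\le M\min(d,t_0),\qquad g=f\ \text{ where }d\ge t_0. \tag{6}$$

Where $d\le t_1$, every $\gamma_c(d)$ is the endpoint of $c$. Taking $a=x$ and using the convex combination from Proposition 4, we get

$$g\le f+\tau Rd\qquad\text{where }d\le t_1. \tag{7}$$

Fix $x\in T$. There is a minimizing sequence for $g(x)$ with fixed $p$ and $c$. Since $2Mt_0<\tau r/2$, its points $a$ eventually lie in $B_{r/2}(x)$. They can therefore be used for $x+h\in V$ whenever $\|h\|\le r/2$. Put $\tilde p=p+\gamma_c(d(x))$. By (4) and (5),

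$$g(x+h)\le g(x)+\langle\tilde p,h\rangle+(\varepsilon+3\tau)\|\tilde p\|\,\|h\|\qquad\big(\|h\|\le\tfrac12\min(r,t_1)\big). \tag{8}$$

Here $\|\tilde p\|\ge1$ and $d(\tilde p,\Lambda)\le2\tau$. The functionals $\tilde p$ lie in a fixed compact set. In particular, $g$ is Lipschitz on $T$.

4) *Opening the tunnel.* Put $w=g-f-2\tau Rd$. Let $\chi$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,-\tau Rt_1/2]$ and to $2+s+\sup_V|f|$ on $[-\tau Rt_1/4,\infty)$. Define
$$f'=g+\chi(w)\ \text{ where }d\le t_1,\qquad f'=g\ \text{ elsewhere in }V,\qquad f'=f\ \text{ outside }V.$$
Property (i) follows from (6). Where $d\le\delta$, (6) gives $w\ge-\tau Rt_1/4$, which proves (ii). By (7), $w\le-\tau Rd$ where $d\le t_1$. So $f'=g$ on the part of $V$ where $d\ge t_1/2$.

We claim that for $x\in T$ and all sufficiently small $h$, uniformly in $x$,

$$f'(x+h)\le f'(x)+\langle\hat p,h\rangle+(\varepsilon+10\tau)\|\hat p\|\,\|h\|,\qquad\hat p=(1+\lambda)\tilde p, \tag{9}$$

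with some $\lambda\in[0,\max\chi']$ depending on $x$. If $d(x)>3t_1/4$, this follows from (8) with $\lambda=0$.

Otherwise $\tilde p$ is the sum of $p$ and an endpoint, so $\|\tilde p\|\ge R/2$. Take $\lambda=\chi'(w(x))$. Since $w$ and $\chi'$ are Lipschitz, for uniformly small $h$ we have
$$\chi(w(x+h))-\chi(w(x))\le\lambda\big(w(x+h)-w(x)\big)+\tau\|h\|.$$
The function $f+2\tau Rd$ has Lipschitz constant at most $3\tau R\le6\tau\|\tilde p\|$. Together with (8), this gives (9).

The functionals $\hat p$ lie in a compact set and satisfy $\|\hat p\|\ge1$ and $d(\hat p,\Lambda)\le2\tau\|\hat p\|$. Each of them is within $5\tau\|\hat p\|$ of an element of $\Lambda$ of the same norm. By total boundedness there is a finite set $P'\subset\{p\in\Lambda:\|p\|\ge1\}$ such that each $\hat p$ satisfies $\|\hat p-p'\|\le6\tau\|p'\|$ for some $p'\in P'$.

Replacing $\hat p$ by $p'$ in (9) changes the coefficient to $6\tau+(\varepsilon+10\tau)(1+6\tau)\le\varepsilon'$. This proves (iii). □

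We now remove countably many disjoint tunnels at once, enough of them to hold a translate of every polytope.

**Proposition 6.** *Let $f$ be $\varepsilon$-admissible, $\{f\le0\}\ne\emptyset$, and $\varepsilon<\varepsilon'\le1/8$. For all sufficiently small $s>0$ there is an $\varepsilon'$-admissible function $f'\ge f-s$ such that:*

(i) *For every polytope $Q$ there is $z\in B_s$ with $f'\ge2$ on a neighborhood of $Q+z$.*

(ii) *The Hausdorff distance between $\{f\le0\}$ and $\{f'\le0\}$ is at most $s$.*

*Proof.* Let $s\le\sigma/2$, with $\sigma$ as in Definition 3, and put $\rho=s/400$. For each tuple $\xi\in X^m$, Proposition 5 gives a number $\delta(\xi)$ for its convex hull. The open balls with centers $\xi$ and radii $\delta(\xi)$, in the maximum norm, cover $X^m$. By separability, countably many of them suffice.

Do this for every $m$, and list the resulting polytopes and numbers as $Q_j,\delta_j$, $j\ge1$. Every polytope lies in the interior of some $Q_j+B_{\delta_j}$.

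Choose $z_j$ of norm $s/2$ at distance $s/2$ from the span of $Q_1,\dots,Q_j,z_1,\dots,z_{j-1}$. The sets $Q_j+z_j$ are at least $s/2$ apart. So a ball of radius $s/8$ meets at most one of the tubes $T_j=Q_j+z_j+B_\rho$.

Modify $f$ in each tube according to Proposition 5. The resulting function $f'$ is $\varepsilon'$-admissible on every ball of radius $s/8$. It satisfies $f'\ge f-s$ and (i).

To prove (ii), let $g$ be either $f$ or $f'$, and suppose $x\in T_j$ and $g(x)\le0$. It suffices to find $y\in B_{s/8}(x)\setminus T_j$ with $g(y)\le0$. Such a point lies outside all the tubes, where $f=f'$.

Take the data $P,r$ for $g$ on $B_{s/8}(x)$, and put $F=\operatorname{span}Q_j$. There is a unit vector $h\in\bigcap_{p\in P}\ker p$ with $d(h,F)\ge1/3$. Otherwise a $1$-separated sequence of unit vectors in this infinite dimensional subspace would yield a bounded $1/3$-separated sequence in $F$.

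For $p\in P$ choose a unit vector $h_p$ with $\langle p,h_p\rangle=-\|p\|$. By (3), a step of length at most $r$ in the direction $h+h_p/4$ does not increase $g$, provided $p$ is the functional belonging to the current point. Finitely many such steps lead from $x$ to a point
$$y=x+36\rho(h+e),\qquad\|e\|\le1/4.$$
They stay in $B_{45\rho}(x)\subset B_{s/8}(x)$. Finally,
$$d(y,z_j+F)\ge36\rho\,(1/3-1/4)-\rho=2\rho,$$
so $y\notin T_j$. □

**Theorem 1.** *Let $X$ be an infinite dimensional separable reflexive space and $\Lambda\subset X^*$ a branching cone. For every $\varepsilon>0$ there is a nonempty closed set $\Omega\subset X$ of infinite codimension with $N(\Omega)\subset\Lambda_\varepsilon$.*

*Proof.* Assume $\varepsilon\le1/8$, and fix $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon/2$. Start with $f_0=\langle p_0,\cdot\rangle$, where $p_0\in\Lambda$ and $\|p_0\|=1$. Apply Proposition 6 repeatedly, with numbers $s_k\le2^{-k}$, to obtain $\varepsilon_k$-admissible functions $f_k$. The closed sets $\Omega_k=\{f_k\le0\}$ converge in the Hausdorff distance to a nonempty closed set $\Omega$.

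1) *Codimension.* Let $Q$ be a polytope, $x\in X$ and $k\ge1$. For some $z\in B_{s_k}$ we have $f_k\ge2$ on an open neighborhood of $x-Q+z$. All later functions are at least $1$ on this neighborhood, so it misses $\Omega$. Thus $x+z\notin\Omega+Q$. Since $k$ is arbitrary, the closed set $\Omega+Q$ is nowhere dense, and Proposition 1 applies.

2) *Normals.* Let $x^*\in N(x|\Omega)$, $\|x^*\|=1$ and $0<\theta<1/4$. Choose $t>0$ with $\langle x^*,y-x\rangle\le\theta\|y-x\|$ on $\Omega\cap B_{2t}(x)$. Choose $k$ such that $\Omega_k$ is at Hausdorff distance less than $\theta t$ from $\Omega$.

On $\Omega_k\cap B_t(x)$ we then have $\langle x^*,y-x\rangle\le3\theta t$, and this set meets $B_{\theta t}(x)$. The Ekeland principle gives $y\in\Omega_k$ with $\|y-x\|<t$ and
$$\langle x^*,y'-y\rangle\le8\theta\|y'-y\|\qquad(y'\in\Omega_k\cap B_t(x)).$$

Let $p$ satisfy (3) for $f_k$ at $y$, and consider the convex cone
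$$G=\{h:\langle p,h\rangle+(\varepsilon/2)\|p\|\,\|h\|\le0\}.$$
For small $h\in G$ we have $y+h\in\Omega_k$. So $\langle x^*,h\rangle\le8\theta\|h\|$ on $G$, which means that $x^*$ is within $8\theta$ of the polar cone of $G$. This polar is generated by $B_{\varepsilon\|p\|/2}(p)$ and therefore lies in $\Lambda_{\varepsilon/2}$. Letting $\theta\to0$, we get $x^*\in\operatorname{cl}\Lambda_{\varepsilon/2}\subset\Lambda_\varepsilon$. □

Since $(\Lambda_{\varepsilon/3})_{\varepsilon/3}\subset\Lambda_\varepsilon$ for $\varepsilon\le1$, Proposition 3 and Theorem 1 give a necessary and sufficient dual condition.

**Corollary 1.1.** *Let $X$ be infinite dimensional, separable and reflexive, and let $\Gamma\subset X^*$ be a cone. The following are equivalent:*

(i) *$N(\Omega)_\varepsilon\subset\Gamma$ for some $\varepsilon>0$ and some nonempty closed set $\Omega$ of infinite codimension.*

(ii) *$\Lambda_\varepsilon\subset\Gamma$ for some $\varepsilon>0$ and some branching cone $\Lambda$.*

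## 5. A Partition Theorem

In this section $X$ is a reflexive space with a normalized bimonotone basis. Thus, for each interval of integers $E$, the coordinate projection, also denoted by $E$, is contractive on $X$ and on $X^*$. The dual basis $(e_k^*)$ is boundedly complete.

We work with finitely supported elements of $X^*$. The smallest interval containing $\operatorname{supp}u$ is $\operatorname{ran}u$, and $u<v$ means $\max\operatorname{supp}u<\min\operatorname{supp}v$. We write $s\preceq u$ if $s$ is the restriction of $u$ to an initial interval, possibly empty. We write $s\prec u$ if, in addition, $s\ne u$.

Call $u$ a *$K$-fine extension* of $s$ if $s\prec u$ and
$$\min\operatorname{supp}(u-s)>K,\qquad\|u-s\|_\infty\le1/K.$$

**Definition 4.** Let $\mathcal A$ be a nonempty set with $t\prec u$ for all $u\in\mathcal A$. Its *nodes* are the vectors $s$ with $t\preceq s\prec u$ for some $u\in\mathcal A$. The set is *$t$-rich* if every node has a $K$-fine extension in $\mathcal A$ for every positive integer $K$.

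If $s$ is a node of a $t$-rich set $\mathcal A$, then $\{u\in\mathcal A:s\prec u\}$ is $s$-rich. The following statement is in the spirit of the Nash-Williams theorem [19].

**Proposition 7 (Partition).** *If a $t$-rich set is a finite union of sets, one of them contains a $t$-rich set.*

*Proof.* It suffices to treat $\mathcal A=\mathcal A_1\cup\mathcal A_2$. Let $S_0$ be the set of nodes of $\mathcal A$. Let $S_{\alpha+1}$ consist of those $s\in S_\alpha$ which, for every $K$, have a $K$-fine extension $u\in\mathcal A_1$ such that all nodes between $s$ and $u$ belong to $S_\alpha$. Take intersections at limit ordinals. The sets stabilize at some $S_\infty$.

If $t\in S_\infty$, the elements of $\mathcal A_1$ all of whose preceding nodes lie in $S_\infty$ form a $t$-rich set.

Suppose $t\notin S_\infty$. Give rank $\alpha$ to the nodes in $S_\alpha\setminus S_{\alpha+1}$, and a rank above all ordinals to those in $S_\infty$. For each node $a\notin S_\infty$ there is a number $K(a)$ with the following property:

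$(*)$ If $u\in\mathcal A_1$ is a $K(a)$-fine extension of $a$, then some node between $a$ and $u$ has smaller rank than $a$.

Call $a\notin S_\infty$ an *anchor* of a node $s$ if $s$ equals $a$ or is a $K(a)$-fine extension of $a$, and no node $s'$ with $a\prec s'\preceq s$ has smaller rank than $a$. Every node outside $S_\infty$ is its own anchor.

We claim that every anchored node $s$ has, for each $K$, a $K$-fine extension $u\in\mathcal A_2$ such that all nodes between $s$ and $u$ are anchored. The proof is by induction on the rank of an anchor $a$ of $s$. Take a $\max(K,K(a))$-fine extension $u\in\mathcal A$ of $s$.

If no node between $s$ and $u$ has smaller rank than $a$, all these nodes have anchor $a$, and $u\in\mathcal A_2$ by $(*)$.

Otherwise let $a'$ be the first such node. The nodes between $s$ and $a'$ have anchor $a$. Apply the induction hypothesis to $a'$, which is its own anchor. The resulting $K$-fine extension of $a'$ is also a $K$-fine extension of $s$. This proves the claim.

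Since $t$ is anchored, the elements of $\mathcal A_2$ all of whose preceding nodes are anchored form a $t$-rich set. □

Let $\mathcal U$ be the set of finitely supported $u\in X^*$ such that
$$\|u\|_\infty\le1,\qquad\|u\|\ge1,\qquad\|s\|<1\ \text{ for all }s\prec u.$$
Its elements have norm at most $2$. It is $0$-rich: add to a node the terms $K^{-1}e_k^*$, for consecutive large $k$, until the norm first reaches $1$. This must happen by bounded completeness.

For a $0$-rich set $\mathcal B\subset\mathcal U$, let $\Lambda(\mathcal B)$ be the set of nonnegative multiples of the vectors

$$p=\sum_{j=1}^J2^jw_j+2^{J+1}s. \tag{10}$$

Here $J\ge1$, the vectors $w_1<\dots<w_J$ belong to $\mathcal B$, and $s$ is a node of $\mathcal B$ with $s=0$ or $w_J<s$. We call $w_1,\dots,w_J,s$ the *pieces* of $p$. By bimonotonicity,

$$2^J\le\|p\|\le6\cdot2^J. \tag{11}$$

**Proposition 8.** *The cone $\Lambda(\mathcal B)$ is branching.*

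*Proof.* By scaling, and by approximation when $p=0$, it suffices to consider $p$ as in (10). Let $F$, $r$ and $\theta>0$ be given. Choose $K$ such that the tail beyond $K$ of each $x\in F$ has norm at most $\theta\|x\|$.

Complete $s$ to an element of $\mathcal B$, and then append further elements of $\mathcal B$, with coefficients as in (10). By richness, all new coordinates can be placed beyond $K$ and made at most $\theta$ in absolute value. Adding them one at a time gives an unbounded sequence of vectors of the form (10).

One of these vectors, $p'$, satisfies $r\le\|p'-p\|\le r+\theta$. Also $d(p'-p,F^\perp)\le\theta(r+\theta)$. As $\theta$ is arbitrarily small, the condition of Definition 2 holds. □

For each $u\in\mathcal U$ fix $x_u\in X$, supported in $\operatorname{ran}u$, with $\|x_u\|\le1$ and $\langle u,x_u\rangle\ge1$. Our aim is to make $x_u$ small on the blocks that $u$ does not use. The idea of achieving this by a partition argument comes from Elton's work on near unconditionality (see [20]).

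**Proposition 9.** *Let $\mathcal A\subset\mathcal U$ be $t$-rich and $\eta>0$. There is $K$ such that, for every finite interval $E$ with $\min E>K$, the set*
$$\mathcal A(E)=\{u\in\mathcal A:\|Ex_u\|\le\eta\}$$
*contains a $t$-rich set.*

*Proof.* Otherwise there are successive intervals $E_1,E_2,\dots$ such that no $\mathcal A(E_i)$ contains a $t$-rich set. By Proposition 7, for each $j$ there is $u_j\in\mathcal A$ outside $\mathcal A(E_1)\cup\dots\cup\mathcal A(E_j)$. A weak cluster point $x$ of $(x_{u_j})$ then satisfies $\|E_ix\|\ge\eta$ for all $i$. This contradicts the convergence of its basis expansion. □

**Proposition 10.** *For every $\delta>0$ there are vectors $v_1<v_2<\cdots$ and $u_m=t_m+v_m\in\mathcal U$ with the following properties, where $E_l=\operatorname{ran}v_l$ and $S_m=\{0\}\cup\{s:s\prec u_l\text{ for some }l\le m\}$:*

(i) *$t_m\in S_{m-1}$, and $u_m$ is an $m$-fine extension of $t_m$.*

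(ii) *Every element of $\bigcup_mS_m$ equals $t_m$ for infinitely many $m$.*

(iii) *$\|E_lx_{u_m}\|\le2^{-l}\delta$ whenever $E_lu_m=0$.*

*Proof.* We proceed by induction, selecting the $t_m$ by a diagonal enumeration which ensures (ii). After step $m$ we keep, for each $t\in S_m$, a $t$-rich set $\mathcal A_t\subset\mathcal U$ such that

$$\|E_lx_u\|\le2^{-l}\delta\qquad(u\in\mathcal A_t,\ l\le m,\ E_lt=0). \tag{12}$$

Initially $S_0=\{0\}$ and $\mathcal A_0=\mathcal U$.

At step $m$, apply Proposition 9 with $\eta=2^{-m}\delta$ to each of the finitely many sets $\mathcal A_t$, $t\in S_{m-1}$. Let $K$ exceed $m$, the resulting numbers, and all coordinates used so far. Choose a $K$-fine extension $u_m\in\mathcal A_{t_m}$ of $t_m$, and put $v_m=u_m-t_m$.

For each new node $t$, that is, for $t_m\prec t\prec u_m$, put $\mathcal A_t=\{u\in\mathcal A_{t_m}:t\prec u\}$. Condition (12) is inherited for $l<m$ and is void for $l=m$. After that, for every old node $t\in S_{m-1}$, replace $\mathcal A_t$ by a $t$-rich subset of $\mathcal A_t(E_m)$. This restores (12).

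For $l<m$, property (iii) follows from (12), since $E_lu_m=E_lt_m$. For $l=m$ it is void. For $l>m$ we have $E_lx_{u_m}=0$. □

**Theorem 2.** *Let $X$ be an infinite dimensional reflexive space with a normalized bimonotone basis, and let $n\ge2$. There are a branching cone $\Lambda\subset X^*$ and a closed subspace $L\subset X$ of infinite codimension such that*

$$\|p_1+\dots+p_n\|\ge\frac1{7n}\max_i\|p_i\|\qquad(p_1,\dots,p_n\in\Lambda), \tag{13}$$

$$d(p,L^\perp)\ge\|p\|/7\qquad(p\in\Lambda). \tag{14}$$

*Proof.* Apply Proposition 10 with $\delta=1/(42n^2)$. Induction on $m$ gives the following tree property:

$(**)$ If $k\in\operatorname{supp}u_m$, then $k\in\operatorname{supp}v_l$ for a unique $l$, and $u_m$ agrees with $u_l$ up to the coordinate $k$.

In particular, two of the $u_m$ which share a nonzero coordinate agree up to that coordinate.

Let $I$ be an infinite subset of $\{l:t_l=0\}$ with infinite complement in that set. Put
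$$\mathcal B=\{u_m:E_lu_m=0\text{ for all }l\in I\},\qquad L=\{x:E_lx=0\text{ for all }l\in I\}.$$
Clearly $L$ has infinite codimension. By (i) and (ii) of Proposition 10, $\mathcal B$ is $0$-rich. So $\Lambda=\Lambda(\mathcal B)$ is branching.

1) *Proof of (14).* Let $p$ be as in (10) and $u=w_J$. By (11), $\langle p,x_u\rangle\ge2^J\ge\|p\|/6$. The vector $x_u-\sum_{l\in I}E_lx_u$ belongs to $L$ and is within $\delta$ of $x_u$. Hence
$$d(p,L^\perp)\ge\frac{1/6-\delta}{1+\delta}\,\|p\|\ge\frac{\|p\|}7.$$

2) *Proof of (13).* We may assume that $p_1$ has the largest norm and is of the form (10). Let $u=w_J$ be its last complete piece. Represent each of the other $p_i$ as a nonnegative multiple of a vector (10).

Fix $i\ge2$. By $(**)$, a piece of $p_i$ whose support meets $\operatorname{supp}u$ contains the first coordinate of $u$. So there is at most one such piece. Let $s_i$ be its longest common initial segment with $u$, and put $s_i=0$ if there is no such piece. Then $p_i$ is a nonnegative multiple of $u$ on $\operatorname{supp}s_i$, and it vanishes on $\operatorname{supp}(u-s_i)$.

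Now let $k\in\operatorname{supp}p_i\setminus\operatorname{supp}u$, say $k\in E_l$, and suppose $E_lu\ne0$. Let $k'$ be the last coordinate of $u$ in $E_l$. By $(**)$, $u$ agrees with $u_l$ up to $k'$, while the piece containing $k$ agrees with $u_l$ up to $k$. It follows that $k'<k$ and that $s_i$ ends at $k'$. Thus $k$ lies after $\operatorname{supp}s_i$ and before every coordinate of $u-s_i$.

Cut $u$ at the ends of $s_2,\dots,s_n$ into at most $n$ successive parts. One part has value at least $1/n$ at $x_u$. Let $E$ be its range, and put $x=Ex_u$. Then $\|x\|\le1$ and
$$\langle p_1,x\rangle\ge2^J/n\ge\|p_1\|/(6n).$$

The interval $E$ contains none of the coordinates $k$ just described. Therefore, for $i\ge2$,
$$Ep_i=c_iEu+\sum_{l:\,E_lu=0}E_lEp_i\qquad\text{with }c_i\ge0.$$
By Proposition 10 (iii), $\langle p_i,x\rangle\ge-\delta\|p_i\|$. Summing over $i$, we obtain
$$\Big\|\sum_ip_i\Big\|\ge\Big(\frac1{6n}-n\delta\Big)\|p_1\|=\frac{\|p_1\|}{7n}.\qquad\square$$

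## 6. Regularity of a Single Set

Two auxiliary statements reduce the general case to the reflexive one. The first is well known.

**Proposition 11.** *An infinite dimensional Banach space $X$ has an infinite dimensional reflexive quotient, or else $X^*$ contains a weak\* null sequence which is not weakly null.*

*Proof.* Suppose all weak\* null sequences are weakly null. If $X^*$ does not contain $\ell_1$, each bounded sequence in it has a weakly Cauchy subsequence by Rosenthal's theorem [5]. This subsequence converges weak\*, hence weakly. So $X$ is reflexive.

If $X^*$ contains $\ell_1$, we use the theorem of Hagler and Johnson ([11]; see [5, Chapter XII]): if $X^*$ contains $\ell_1$ but no weak\* null sequence equivalent to its unit vector basis, then $X$ contains $\ell_1$. A quotient map $\ell_1\to\ell_2$ is $2$-summing by Grothendieck's theorem, and $2$-summing operators extend to any larger space [6]. So $\ell_2$ is isomorphic to a quotient of $X$. □

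In the second case of Proposition 11 a convex cone suffices. The construction is close to that of [17].

**Proposition 12.** *If $X^*$ contains a weak\* null sequence which is not weakly null, then $X$ contains a closed convex cone of infinite codimension which satisfies (1) for all $n$, with the constant $2$ in place of $24n^2$.*

*Proof.* After passing to a subsequence $(g_k)$, some element of $X^{**}$ is bounded below by a positive number on it. So the numbers $d(0,\operatorname{conv}\{g_j:j\ge k\})$ increase to a finite positive limit. Taking almost minimal elements of sufficiently late convex hulls and rescaling, we get a weak\* null sequence $(h_k)$ with
$$\|h_k\|\le1,\qquad\Big\|\sum_kb_kh_k\Big\|\ge\frac23\sum_kb_k\quad(b\in\ell_1,\ b\ge0).$$

Define $A:X\to c_0$ by $Ax=(\langle h_k,x\rangle)_k$, and put $\Omega=\{x:Ax\ge0\}$. If $B_\rho(x)\subset\Omega+Q$ for a polytope $Q$, then
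$$\langle h_k,x\rangle-2\rho/3\ge\min_{y\in Q}\langle h_k,y\rangle.$$
Letting $k\to\infty$ gives $\rho=0$. So $\Omega$ has infinite codimension.

By separation, the closure of $A(B_{3/2})-c_0^+$ contains the unit ball of $c_0$. Successive approximation, dividing the error by $4$ each time, shows that every $b\in c_0$ satisfies $b\le Ay$ for some $y$ with $\|y\|\le2\|b\|_\infty$.

Apply this to $b_k=\max_i\max\{0,-\langle h_k,x+a_i\rangle\}$. Then $x+y\in\bigcap_i(\Omega-a_i)$, and $\|b\|_\infty\le\max_id(x+a_i,\Omega)$. □

**Theorem 3.** *Let $X$ be an infinite dimensional real Banach space and $n\ge2$. There is a nonempty closed set $\Omega\subset X$ of infinite codimension satisfying (1).*

*If $X$ has an infinite dimensional reflexive quotient, in particular if $X$ is reflexive, then $\Omega$ can be chosen together with a closed subspace $L$ of infinite codimension such that, for all $x,a,b\in X$,*

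$$d\big(x,(\Omega-a)\cap(L-b)\big)\le51\max\{d(x+a,\Omega),\,d(x+b,L)\}. \tag{15}$$

*Proof.* 1) Suppose first that $X$ is reflexive and has a normalized bimonotone basis. Take $\Lambda$ and $L$ from Theorem 2, and take $\Omega$ from Theorem 1 with $\varepsilon=1/(100n^2)$. For $x_1^*,\dots,x_n^*\in N(\Omega)\subset\Lambda_\varepsilon$, inequality (13) gives
$$\Big\|\sum_ix_i^*\Big\|\ge\frac{1/(7n)-n\varepsilon}{1+\varepsilon}\max_i\|x_i^*\|\ge\frac1{8n^2}\sum_i\|x_i^*\|.$$
For $x^*\in N(\Omega)$ and $y^*\in L^\perp$, inequality (14) gives $\|x^*+y^*\|\ge\|x^*\|/8$, and hence $\|x^*\|+\|y^*\|\le17\|x^*+y^*\|$. Proposition 2 now yields (1) and (15) with the constants $8n^2$ and $17$.

2) Suppose $X$ has an infinite dimensional reflexive quotient. By Mazur's theorem, the dual of this quotient contains a basic sequence with constant at most $3/2$. Its closed span is the dual of a reflexive quotient $Z$ of $X$ with a basis.

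The norm $\sup_E\|Ey^*\|$ on $Z^*$, where $E$ runs over intervals, is bimonotone and lies between $\|y^*\|$ and $3\|y^*\|$. So the first step gives $\Omega_0,L_0\subset Z$ with the constants $24n^2$ and $51$ in the quotient norm.

Let $\pi:X\to Z$ be the quotient map, $\Omega=\pi^{-1}(\Omega_0)$ and $L=\pi^{-1}(L_0)$. Both inequalities are preserved, because $d(x,\pi^{-1}(A))=d(\pi x,A)$ for every $A\subset Z$. Infinite codimension is preserved, because $\pi$ is open and $\pi(\Omega+F)=\Omega_0+\pi F$.

3) In the remaining case apply Propositions 11 and 12. □

In a finite dimensional space no nonempty set has infinite codimension. We therefore obtain a characterization.

**Corollary 3.1.** *For a real Banach space $X$ the following are equivalent:*

(i) *$\dim X=\infty$.*

(ii) *Some regular system of two closed sets in $X$ consists of sets of infinite codimension.*

(iii) *There is a nonempty closed set $\Omega$ such that, at every $\omega\in\Omega$, one has $\hat\theta[\Omega,\Omega](\omega)\ge1/96$, while $\{\Omega,\omega+F\}$ is extremal at $\omega$ for every finite dimensional subspace $F$.*

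**Remark 1.** The result can be restated for sums of sets, the setting of [2] and [13, Section 6]. Take $n=2$, $x=0$, $a_1=\omega_1+h$ and $a_2=\omega_2$ in (1), where $\omega_1,\omega_2\in\Omega$. This gives
$$B_{\rho/100}(\omega_1-\omega_2)\subset\big(\Omega\cap B_\rho(\omega_1)\big)-\big(\Omega\cap B_\rho(\omega_2)\big)\qquad(\rho>0).$$
Thus every infinite dimensional Banach space is the sum of two closed sets of infinite codimension, on which addition is open at a universal linear rate.

**Remark 2.** Theorem 3 fixes $n$ before $\Omega$ is chosen. It does not assert that one set serves for all $n$, nor that $\Omega+K$ is nowhere dense for compact sets $K$ of infinite dimension.

## 7. Closed Sets and Subspaces

Let $X$ be the dual of the Gowers–Maurey space. As noted in the Introduction, no two closed subspaces of infinite codimension form a regular system in $X$. By (15), this ceases to be true as soon as one of the two is allowed to be an arbitrary closed set.

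A second difference is visible already in $\ell_2$. By the theorem of Odell and Schlumprecht [21], for each $C$ there is an equivalent norm whose ratio to the original one varies by a factor greater than $C$ on every infinite dimensional subspace. In our terms, it does so on $N(L)$ for every closed subspace $L$ of infinite codimension. For closed sets the variation can be kept below an absolute constant.

**Theorem 4.** *Let $X$ be an infinite dimensional reflexive space and $|\cdot|$ an equivalent norm on $X^*$. There are a nonempty closed set $\Omega\subset X$ of infinite codimension and $c>0$ such that*
$$c\|x^*\|\le|x^*|\le500c\|x^*\|\qquad\text{for all }x^*\in N(\Omega).$$

*Proof.* Mazur's construction, applied to both norms at once, gives a sequence in $X^*$ which is basic with constant at most $3/2$ for each of them. Its closed span is the dual of a quotient $Z$ of $X$. Replace both norms on $Z^*$ by their bimonotone versions. This changes the variation of their ratio by a factor of at most $9$.

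Form $\mathcal U$ with respect to the first norm. It splits into finitely many sets of the form $\{u\in\mathcal U:b\le|u|<2b\}$. By Proposition 7, one of them contains a $0$-rich set $\mathcal B$. For $p$ as in (10) we then have $b\,2^J\le|p|\le8b\,2^J$. By (11), the ratio of the two norms varies on $\Lambda(\mathcal B)\setminus\{0\}$ by a factor of at most $48$. For the original norms this factor is at most $432$.

For small $\varepsilon$, the factor on $\Lambda(\mathcal B)_\varepsilon\setminus\{0\}$ is at most $500$. Proposition 8 and Theorem 1 give a nonempty closed set $\Omega_0\subset Z$ of infinite codimension with normals in this cone. Its inverse image in $X$ has infinite codimension. It also has the same Fréchet normals, under the identification of $Z^*$ with a subspace of $X^*$. □
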